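# A Simple Proof of the Regret Bound for Differentially Private Exploration in Linear MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit reinforcement learning in linear MDPs under joint differential privacy. Ngo, Vietri and Wu (2022) gave the regret bound $\widetilde O(d^{3/2}H^2\sqrt K+d^{5/4}H^3\sqrt{K/\epsilon})$ for $K$ episodes of length $H$ with $d$-dimensional features. Their argument combines a binary tree mechanism, a separate Gaussian mechanism and a data-dependent update schedule. We give a short, self-contained proof that this bound is attainable, using one Gaussian mechanism on a schedule fixed in advance. The algorithm weights the data so that each user's influence on a release is $\widetilde O(\sqrt{d/K})$. This is small enough for ordinary composition to pay for releasing all statistics afresh after every batch. The same proof saves a factor $H$ in the privacy term and shows that this term can be made polylogarithmic in $K$.

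## 1 Introduction

An agent that learns from its users, such as a system that recommends treatments, can expose one user's data through its advice to later users. In episodic reinforcement learning (RL), each of $K$ users supplies the states and rewards of one episode. *Joint differential privacy* (JDP) requires that the actions recommended to all other users, taken together, depend only weakly on any one user's data.

In a linear MDP, the obstacle to JDP is that data are reused. Value iteration regresses on targets that involve the current value function, so each update reads every earlier trajectory again and spends more of its privacy budget. With updates at fixed times, Luyo et al. (2021) obtained a privacy cost of order $K^{3/5}$. Ngo, Vietri and Wu (2022) reduced this to $\sqrt K$ by making only $O(dH\log K)$ updates, at times chosen from the data. Much of their proof is concerned with choosing these times privately, counting them, and composing privacy losses across them. We show that all of this can be avoided.

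### 1.1 Contributions

**Results.** The main theorem of Ngo et al. provides an efficient $(\epsilon,\delta)$-JDP algorithm, with $\epsilon=\rho+2\sqrt{\rho\log(1/\delta)}$, whose regret is with high probability
$$\widetilde O\big(d^{3/2}H^2\sqrt K+d^{5/4}H^3\sqrt K\,\rho^{-1/4}\big).$$
For $\epsilon<1$ they write the second term as $d^{5/4}H^3\sqrt{K/\epsilon}\,\log^2(1/\delta)$. Theorems 5 and 6 prove this guarantee for all $d,H,K,\rho$ and for adversarial initial states, with $H^2$ in place of $H^3$. They also give the bound $\widetilde O(d^{3/2}H^2\sqrt K+d^2H^3/\rho)$. The proof does not use low switching cost, but Appendix A recovers the $O(dH\log K)$ switching bound by post-processing.

Our algorithm is a different private version of least-squares value iteration, and we make no claim about the algorithm of Ngo et al. as printed. Its analysis compares confidence widths through determinants. That comparison requires increasing Gram matrices, a property that privacy noise destroys (Chowdhury and Zhou, 2022; Zhou, 2026a).

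**Techniques.** We weight each feature vector so that its length, measured by the inverse of the current public Gram matrix, is at most $\alpha\approx\sqrt{d/K}$. Noise is added in the same geometry. A typical feature has about this length anyway, so the weights cost little regret. With batches of $m$ episodes, a user enters at most $HK/m$ releases, each with squared sensitivity $O(\alpha^2)$. The total is $\widetilde O(dH/m)$: the factor $K$ cancels, and updates need not be rare.

The simplest earlier proof we know is that of Ngo et al. with the repaired switching rule of Zhou (2026a). The two proofs compare as follows.

| Task | Earlier proof | This proof |
|---|---|---|
| Private statistics | Binary tree and a second mechanism | One Gaussian release per update and step |
| Update times | Trigger, switching bound, cap on updates, comparison of old and new widths | Every $m$ episodes |
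| Composition | Over tree levels and over random update times | Over a fixed list of releases |
| Sampling error | Self-normalized inequality, norm lemma for the estimates, covering lemmas | Hoeffding's lemma on one grid |

We add two things: the weights, and a public test that keeps the sensitivity bound valid for every outcome of the noise. Each takes a few lines to analyze. The proof cites only the basic facts about the Gaussian mechanism and the three textbook inequalities in Appendix B.

### 1.2 Related Work

JDP is due to Kearns et al. (2014). It was brought to linear bandits by Shariff and Sheffet (2018) and to RL by Vietri et al. (2020). For linear MDPs, Sahu (2025) privatizes a variance-aware algorithm, again with rare switching. He (2026) treats adversarial rewards with fixed batches and a tree mechanism, at regret $\widetilde O(K^{3/4})$.

The closest work in technique is Zhou (2026b), on linear contextual bandits. It uses the same weights, the same one-sided normalization of the noise, and a public check on the noisy matrix, and it obtains an additive privacy cost. We claim none of these devices as new. That algorithm releases each observation once, in blocks whose ends are chosen by the sparse vector technique. Value iteration must revisit old observations, so this scheme does not apply directly. Our contribution is to show that, with a cap of order $\sqrt{d/K}$, the whole history can be released repeatedly at fixed times. This handles changing targets, needs no private clock, and prevents noise from accumulating.

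The weights originate in work on corruption-robust bandits (He et al., 2022) and were extended to MDPs by Ye et al. (2022). Chen et al. (2025) used weighted regression for privacy with i.i.d. contexts. Normalizing by an earlier private covariance estimate appears in Kamath et al. (2019). The optimism argument and the covering of value functions follow Jin et al. (2020). Charging fixed batches to a determinant follows Wang et al. (2021). The exponential-moment argument in Lemma 8 is standard for least squares; see Russo and Van Roy (2013).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|u\|_A=\sqrt{u^\top Au}$ for positive definite $A$. The semidefinite order is $\preceq$. The matrix $[A\mid y]$ is $A$ with the column $y$ appended. We put $[n]=\{1,\dots,n\}$ and $\operatorname{clip}(t)=\min\{H,\max\{0,t\}\}$.

### 2.1 Markov Decision Process

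An episodic MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, transition kernels $\mathbb P_h$ and rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$ for $h\in[H]$. Write $\mathbb P_hV(x,a)=\int V\,d\mathbb P_h(\cdot\mid x,a)$. The values of a policy $\pi$ satisfy
$$Q_h^\pi=r_h+\mathbb P_hV_{h+1}^\pi,\qquad V_h^\pi(x)=Q_h^\pi(x,\pi(x,h)),\qquad V_{H+1}^\pi=0.$$
The optimal values $Q_h^\star,V_h^\star$ satisfy the same equations with $V_h^\star(x)=\max_aQ_h^\star(x,a)$.

In episode $k$, an adversary who may know the past chooses $x_1^k$. The agent follows a policy $\pi_k$, producing actions $a_h^k$, rewards $r_h^k$ and states $x_{h+1}^k$. The regret is
$$R(K)=\sum_{k=1}^K\big(V_1^\star(x_1^k)-V_1^{\pi_k}(x_1^k)\big)\le HK.$$

### 2.2 Linear MDP

**Assumption 1** (Jin et al., 2020). There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ such that $r_h=\langle\phi,\theta_h\rangle$ and $\mathbb P_h(\cdot\mid x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle$. The unknown vectors $\theta_h$ and vector measures $\mu_h$ satisfy $\|\theta_h\|\le\sqrt d$ and $\|\int f\,d\mu_h\|\le\sqrt d$ for all measurable $f:\mathcal S\to[0,1]$.

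We use only one consequence. For every measurable $V:\mathcal S\to[0,H]$, the vector $\theta=\theta_h+\int V\,d\mu_h$ satisfies
$$r_h+\mathbb P_hV=\langle\phi,\theta\rangle,\qquad\|\theta\|\le2H\sqrt d.\tag{1}$$

*Remark.* Ngo et al. print $d$ for $\sqrt d$ in the assumption, although their proof uses the bound $2H\sqrt d$. The normalization loses no generality. By John's theorem (John, 1948), the span of the known features has coordinates in which the closed convex hull of $\{\pm\phi(x,a)\}$ lies between the balls of radii $d^{-1/2}$ and $1$. In these coordinates, $|\langle\phi,\theta\rangle|\le2H$ for all $(x,a)$ already implies $\|\theta\|\le2H\sqrt d$.

### 2.3 Joint Differential Privacy in Episodic RL

A *user* is a tree that specifies an initial state and, for each sequence of actions, the resulting states and rewards in $[0,1]$. For privacy, users need not obey Assumption 1. Two sequences $U,U'$ of $K$ users are *$k$-neighbors* if they agree outside position $k$. Let $M_{-k}(U)$ be the list of actions that an algorithm $M$ recommends outside episode $k$.

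**Definition 2** (JDP). $M$ is $(\epsilon,\delta)$-JDP if, for all $k$, all $k$-neighbors $U,U'$ and all events $E$,
$$\Pr[M_{-k}(U)\in E]\le e^\epsilon\Pr[M_{-k}(U')\in E]+\delta.$$

The next fact combines the Gaussian mechanism, adaptive composition, and the conversion from zero-concentrated differential privacy (zCDP).

**Fact 3** (Bun and Steinke, 2016). *Let a mechanism output $Y=(Y_1,\dots,Y_n)$, and let $\Delta_1,\dots,\Delta_n$ be constants with $\sum_t\Delta_t^2/(2\sigma^2)\le\rho$. Suppose that for all neighbors $U,U'$ and all values of $Y_1,\dots,Y_{t-1}$, the two conditional laws of $Y_t$ are Gaussian with covariance $\sigma^2I$ and means at most $\Delta_t$ apart. Then the mechanism is $\rho$-zCDP. In particular, for every $\delta\in(0,1)$ and every event $E$,*
$$\Pr_U[Y\in E]\le e^\epsilon\Pr_{U'}[Y\in E]+\delta,\qquad\epsilon=\rho+2\sqrt{\rho\log(1/\delta)}.$$

## 3 JDP RL with a Fixed Update Schedule

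Given a privacy parameter $\rho>0$ and a failure probability $p\in(0,1)$, set
$$L=\log\frac{8dHK}{p},\qquad m_0=\Big(\frac{d^2HLK}{\rho}\Big)^{1/3},\qquad m=\lceil m_0\rceil,\qquad\alpha=\sqrt{\frac{dL}{K}},$$
$$\sigma^2=\frac{16\,dHL}{m\rho},\qquad\lambda=100(1+\sigma^2)\,dL,\qquad\beta=7H\sqrt{d\lambda}.$$
Note that $L\ge2$. Split the episodes into $J=\lceil K/m\rceil$ consecutive batches $T_1,\dots,T_J$ of length $m$, the last possibly shorter. Let $T_{<j}$ be the union of the batches before $T_j$.

**Weighted LSVI.** Each observed feature $\phi_h^k=\phi(x_h^k,a_h^k)$ receives a permanent weight $\omega_h^k\in(0,1]$. The statistics of least-squares value iteration (LSVI) before batch $j$ are
$$\Lambda_h^j=\lambda I+\sum_{k\in T_{<j}}\omega_h^k\phi_h^k(\phi_h^k)^\top,\qquad y_h^j=\sum_{k\in T_{<j}}\omega_h^k\phi_h^k\big(r_h^k+V_{h+1}^j(x_{h+1}^k)\big).$$
The first formula defines $\Lambda_h^j$ for $0\le j\le J+1$, and these matrices increase with $j$.

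**Gaussian mechanism.** The two statistics are released together, normalized by the previous public estimate $\widetilde\Lambda_h^{j-1}$ of the Gram matrix.

> **Algorithm 1: Private weighted LSVI-UCB**
>
> Set $\widetilde\Lambda_h^0=\lambda I$ for all $h$. For $j=1,\dots,J$, plan and then play.
>
> **Plan.** Set $V_{H+1}^j=0$. For $h=H,\dots,1$:
>
> 1. Draw a fresh $d\times(d+1)$ matrix $Z_h^j$ of independent standard Gaussians and release
> $$Y_h^j=(\widetilde\Lambda_h^{j-1})^{-1/2}\big[\Lambda_h^j\mid y_h^j/(2H)\big]+\sigma Z_h^j.$$
> 2. Define $A,\widetilde y$ by $[A\mid\widetilde y/(2H)]=(\widetilde\Lambda_h^{j-1})^{1/2}Y_h^j$, and let $\bar A=(A+A^\top)/2$.
> 3. If $\bar A\succeq\frac14\widetilde\Lambda_h^i$ for all $0\le i<j$, set $\widetilde\Lambda_h^j=\bar A$ and $w_h^j=A^{-1}\widetilde y$. Otherwise set $\widetilde\Lambda_h^j=\widetilde\Lambda_h^{j-1}$ and $w_h^j=0$.
> 4. Set $Q_h^j=\operatorname{clip}\big(\langle\phi,w_h^j\rangle+\beta\|\phi\|_{(\widetilde\Lambda_h^j)^{-1}}\big)$ and $V_h^j(x)=\max_aQ_h^j(x,a)$.
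>
> **Play.** For $k\in T_j$ and $h=1,\dots,H$, take $a_h^k=\arg\max_aQ_h^j(x_h^k,a)$, breaking ties in a fixed order, and set
> $$b_h^k=\|\phi_h^k\|_{(\widetilde\Lambda_h^j)^{-1}},\qquad\omega_h^k=\frac{\alpha}{\max\{\alpha,b_h^k\}}.$$

By induction on $j$, the test in step 3 ensures that on every run
$$\widetilde\Lambda_h^j\succeq\tfrac14\widetilde\Lambda_h^i\succ0\qquad\text{for all }0\le i\le j.\tag{2}$$
When the test passes, $A$ is invertible, because $u^\top Au=u^\top\bar Au>0$ for $u\ne0$. Value functions are evaluated only at observed states, so the running time is polynomial in $d,H,K,|\mathcal A|$.

## 4 Analysis

We first bound the cost of the batches and weights. The privacy and regret guarantees follow.

### 4.1 Batching Cost

**Lemma 4.** *Fix $h$ and suppose that $\widetilde\Lambda_h^j\succeq\frac12\Lambda_h^j$ for all $j\in[J]$. Then*
$$\sum_{k=1}^K\min\{H,2\beta b_h^k\}\le10\beta\sqrt{dKL}+2dHLm.$$

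*Proof.* Drop the index $h$ and put $t_j=\sum_{k\in T_j}\omega^k\|\phi^k\|^2_{(\Lambda^j)^{-1}}$. The hypothesis gives $\sum_{k\in T_j}\omega^k(b^k)^2\le2t_j$. Also $b^k\le\alpha+\omega^k(b^k)^2/\alpha$, since the last term equals $b^k$ whenever $b^k>\alpha$. Hence
$$\sum_{k\in T_j}\min\{H,2\beta b^k\}\le2\beta\alpha|T_j|+\min\Big\{Hm,\frac{4\beta t_j}{\alpha}\Big\}\le2\beta\alpha|T_j|+\Big(Hm+\frac{4\beta}{\alpha}\Big)\min\{1,t_j\}.$$
Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, we have $\det\Lambda^{j+1}\ge(1+t_j)\det\Lambda^j$. Therefore
$$\sum_j\min\{1,t_j\}\le\sum_j\log_2(1+t_j)\le\log_2\frac{\det\Lambda^{J+1}}{\det\Lambda^1}\le d\log_2\Big(1+\frac K\lambda\Big)\le2dL.$$
Sum over $j$ and use $\alpha K=dL/\alpha=\sqrt{dKL}$. ∎

### 4.2 Privacy Analysis

**Theorem 5** (Privacy). *The sequence of releases $(Y_h^j)$ is $\rho$-zCDP. For every $\delta\in(0,1)$, Algorithm 1 is $(\epsilon,\delta)$-JDP with $\epsilon=\rho+2\sqrt{\rho\log(1/\delta)}$.*

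*Proof.* Let $U,U'$ be $k$-neighbors with $k\in T_i$, and fix the values of all releases preceding $Y_h^j$. These values determine $\widetilde\Lambda_h^{j-1}$ and $V_{h+1}^j$, as well as the policies and weighting rules of all batches before $j$. Every user other than $k$ in those batches therefore has the same trajectory and weights under $U$ and $U'$.

If $j\le i$, the two conditional means of $Y_h^j$ are equal. If $j>i$, they differ only in the rank-one term
$$\omega_h^k(\widetilde\Lambda_h^{j-1})^{-1/2}\phi_h^k\;\Big[(\phi_h^k)^\top\;\Big|\;\frac{r_h^k+V_{h+1}^j(x_{h+1}^k)}{2H}\Big].$$
Under either input, the column factor has norm at most $2\omega_h^kb_h^k\le2\alpha$ by (2), and the row factor has norm at most $\sqrt2$. So the means are at most $4\sqrt2\,\alpha$ apart in Frobenius norm. The releases with $j=1$ use no data, and there are $H(J-1)\le HK/m$ others. Fact 3 applies because
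$$\frac{HK}{m}\cdot\frac{32\alpha^2}{2\sigma^2}=\rho.$$

The actions outside episode $k$ are a function of the releases and of the users other than $k$. Those users are the same in $U$ and $U'$, so the inequality of Fact 3 passes to $M_{-k}$. This is the billboard argument of Hsu et al. (2016). ∎

### 4.3 Regret Analysis

**Theorem 6** (Regret). *There is an absolute constant $C$ such that, under Assumption 1 and for all $\rho>0$ and $p\in(0,1)$, Algorithm 1 satisfies with probability at least $1-p$*
$$R(K)\le CL\Big(d^{3/2}H^2\sqrt K+\min\Big\{\frac{d^{5/4}H^2\sqrt K}{\rho^{1/4}},\ \frac{d^2H^3L}{\rho}\Big\}\Big).$$
*In particular, if $\epsilon=\rho+2\sqrt{\rho\log(1/\delta)}\le1$, then*
$$R(K)\le2CL\Big(d^{3/2}H^2\sqrt K+\frac{d^{5/4}H^2\sqrt K\,\log^{1/4}(e/\delta)}{\sqrt\epsilon}\Big).$$

The proof controls the privacy noise and the sampling error, combines them into a confidence bound, and then applies Lemma 4.

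**Private least squares.** Put $N_h^j=\sigma(\widetilde\Lambda_h^{j-1})^{1/2}Z_h^j$, so that in step 2
$$[A\mid\widetilde y/(2H)]=[\Lambda_h^j\mid y_h^j/(2H)]+N_h^j.\tag{3}$$
Let $\mathcal E_1$ be the event that $\|Z_h^j\|^2\le11dL$ for all $h,j$. We have $(\sqrt d+\sqrt{d+1}+\sqrt{2L})^2\le3(3d+2L)\le11dL$. By Fact 11(c), $\mathcal E_1$ fails with probability at most $HKe^{-L}\le p/8$.

**Lemma 7.** *On $\mathcal E_1$, the test in step 3 always passes, and for all $h,j$ and $v\in\mathbb R^{d+1}$,*
$$\|N_h^jv\|_{(\Lambda_h^j)^{-1}}\le\tfrac12\sqrt\lambda\,\|v\|,\qquad\tfrac12\Lambda_h^j\preceq\widetilde\Lambda_h^j\preceq2\Lambda_h^j.$$

*Proof.* Drop $h$ and use induction on $j$, starting from $\widetilde\Lambda^0=\Lambda^0$. For $i<j$ we have $\widetilde\Lambda^i\preceq2\Lambda^i\preceq2\Lambda^j$. The case $i=j-1$ gives
$$\|N^jv\|^2_{(\Lambda^j)^{-1}}\le2\sigma^2\|Z^jv\|^2\le22\sigma^2dL\|v\|^2\le\tfrac14\lambda\|v\|^2.$$
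For $u\in\mathbb R^d$, take $v=(u,0)$. By (3) and Cauchy–Schwarz,
$$|u^\top(\bar A-\Lambda^j)u|=|u^\top N^jv|\le\|u\|_{\Lambda^j}\cdot\tfrac12\sqrt\lambda\,\|u\|\le\tfrac12\|u\|^2_{\Lambda^j}.$$
Thus $\frac12\Lambda^j\preceq\bar A\preceq2\Lambda^j$. In particular $\bar A\succeq\frac14\widetilde\Lambda^i$ for all $i<j$, so the test passes and $\widetilde\Lambda^j=\bar A$. ∎

**Sampling error.** For $w\in\mathbb R^d$ and $B\in\mathbb R^{d\times d}$, let
$$V_{w,B}(x)=\max_a\operatorname{clip}\big(\langle\phi(x,a),w\rangle+\|B\phi(x,a)\|\big).$$
Let $\mathcal V$ be the set of these functions with $\|w\|,\|B\|\le12H\sqrt d$. Define
$$\xi_h^k(V)=\frac{V(x_{h+1}^k)-\mathbb P_hV(x_h^k,a_h^k)}{H},\qquad s_h^j(V)=\sum_{k\in T_{<j}}\omega_h^k\phi_h^k\,\xi_h^k(V).$$

**Lemma 8.** *Let $\mathcal E_2$ be the event that $\|s_h^j(V)\|^2_{(\Lambda_h^j)^{-1}}\le11d^2L$ for all $h,j$ and all $V\in\mathcal V$. Then $\mathcal E_2$ fails with probability at most $p/8$.*

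*Proof.* Fix $h,j$ and drop them from the notation. For $u\in\mathbb R^d$, put $c_k=\langle u,\phi^k\rangle$ and
$$F(u,w,B)=\sum_{k\in T_{<j}}\omega^k\big(2c_k\,\xi^k(V_{w,B})-c_k^2\big).$$
First fix $(u,w,B)$. The history up to the choice of $a_h^k$, including the noise drawn so far, determines $\omega^k$ and $c_k$. Given this history, $\xi^k$ has mean zero and lies in an interval of length $1$. By Fact 11(a), the conditional mean of $\exp(2\omega^kc_k\xi^k)$ is at most $\exp((\omega^kc_k)^2/2)\le\exp(\omega^kc_k^2)$. Hence $\mathbb E\,e^F\le1$.

Consider the grid of triples $(u,w,B)$ whose entries are multiples of $\eta=1/(12dK^2)$ of absolute value at most $12dHK$. A triple has at most $3d^2$ entries, each with at most $288d^2HK^3+1\le e^{3L}$ values. So the grid has at most $e^{9d^2L}$ points. By Markov's inequality and a union bound, $F\le10d^2L$ on the whole grid, except with probability $e^{-L}$.

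Now let $\|u\|\le K$ and $\|w\|,\|B\|\le12H\sqrt d$, and round every entry toward zero onto the grid. This moves $c_k$ by at most $d\eta$. It moves $V_{w,B}$ by at most $2d\eta$ uniformly, and hence $\xi^k$ by at most $4d\eta$. On $\{|c|\le K,\ |\xi|\le1\}$, the function $2c\xi-c^2$ is $4K$-Lipschitz in $c$ and $2K$-Lipschitz in $\xi$. So $F$ moves by at most $12K^2d\eta=1$, and $F(u,w,B)\le11d^2L$.

Finally, let $s=s(V_{w,B})$ and choose $u=\Lambda^{-1}s$, which has norm at most $K/\lambda\le K$. Then
$$11d^2L\ge F(u,w,B)\ge2\langle u,s\rangle-\|u\|^2_\Lambda=\|s\|^2_{\Lambda^{-1}}.$$
A union bound over the at most $HK$ pairs $(h,j)$ completes the proof. ∎

**Upper confidence bounds.** The next lemma bounds the regression error. That bound also keeps the value functions inside $\mathcal V$, so no separate estimate of $\|w_h^j\|$ is needed.

**Lemma 9.** *On $\mathcal E_1\cap\mathcal E_2$, for all $h,j$ and at every state-action pair,*
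$$\big|\langle\phi,w_h^j\rangle-(r_h+\mathbb P_hV_{h+1}^j)\big|\le\beta\|\phi\|_{(\widetilde\Lambda_h^j)^{-1}}.$$

*Proof.* Fix $j$. We prove the inequality, together with $V_h^j\in\mathcal V$, by downward induction on $h$, starting from $V_{H+1}^j=0\in\mathcal V$. Let $\theta$ be given by (1) for $V=V_{h+1}^j$, put $s=s_h^j(V_{h+1}^j)$, and drop the indices.

By definition, $y=(\Lambda-\lambda I)\theta+Hs$. Multiplying (3) by the vector $v=(-\theta,2H)$, which has norm at most $2H\sqrt{2d}$, gives
$$A(w-\theta)=\widetilde y-A\theta=Hs-\lambda\theta+Nv.$$
We bound the three terms by Lemma 8, by (1) and by Lemma 7, respectively:
$$\|A(w-\theta)\|_{\Lambda^{-1}}\le(1+2+\sqrt2)\,H\sqrt{d\lambda}\le\beta/\sqrt2.$$
Since $\widetilde\Lambda$ is the symmetric part of $A$ and $\Lambda\preceq2\widetilde\Lambda$,
$$\|w-\theta\|^2_{\widetilde\Lambda}=(w-\theta)^\top A(w-\theta)\le\frac{\beta}{\sqrt2}\|w-\theta\|_\Lambda\le\beta\|w-\theta\|_{\widetilde\Lambda}.$$
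So $\|w-\theta\|_{\widetilde\Lambda}\le\beta$, and the inequality follows from Cauchy–Schwarz.

Let $B=\beta\widetilde\Lambda^{-1/2}$. As $\widetilde\Lambda\succeq\frac\lambda2I$, both $\|w-\theta\|$ and $\|B\|$ are at most $\beta\sqrt{2/\lambda}\le10H\sqrt d$. With (1), this shows that $V_h^j=V_{w,B}\in\mathcal V$. ∎

**Proof of Theorem 6.** For $k\in T_j$, put $D_h^k=V_h^j-V_h^{\pi_k}$ and
$$\zeta_h^k=\mathbb P_hD_{h+1}^k(x_h^k,a_h^k)-D_{h+1}^k(x_{h+1}^k).$$
The functions $D_h^k$ are determined before episode $k$. In time order, the $\zeta_h^k$ are therefore martingale differences bounded by $2H$. By Fact 11(b), their sum is at most $2H\sqrt{2HKL}$, except with probability $e^{-L}\le p/8$. Assume that this bound, $\mathcal E_1$ and $\mathcal E_2$ all hold, which has probability at least $1-p$.

Lemma 9 gives
$$\operatorname{clip}(r_h+\mathbb P_hV_{h+1}^j)\le Q_h^j\le r_h+\mathbb P_hV_{h+1}^j+\min\big\{H,2\beta\|\phi\|_{(\widetilde\Lambda_h^j)^{-1}}\big\}.$$
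By downward induction on $h$, the left inequality yields $Q_h^j\ge Q_h^\star$. Hence $R(K)\le\sum_kD_1^k(x_1^k)$. Since $\pi_k$ is greedy for $Q^j$, the right inequality yields
$$D_h^k(x_h^k)=(Q_h^j-Q_h^{\pi_k})(x_h^k,a_h^k)\le D_{h+1}^k(x_{h+1}^k)+\zeta_h^k+\min\{H,2\beta b_h^k\}.$$
Sum over $h$ and $k$ and apply Lemma 4, whose hypothesis holds by Lemma 7:
$$R(K)\le2H\sqrt{2HKL}+10H\beta\sqrt{dKL}+2dH^2Lm.$$

It remains to substitute the parameters. The middle term equals $700\,dH^2L\sqrt{dK(1+\sigma^2)}$. Also $dK\sigma^2=16m_0^3/m\le16m_0^2$ and $m\le m_0+1$. So, for an absolute constant $C_0\ge1$,
$$R(K)\le C_0(R_0+R_1),\qquad R_0=d^{3/2}H^2L\sqrt K,\qquad R_1=dH^2Lm_0=\Big(\frac{d^5H^7L^4K}{\rho}\Big)^{1/3}.$$
Because $R(K)\le HK$, we may replace $R_1$ by
$$\min\{R_1,HK\}\le R_1^{3/4}(HK)^{1/4}=d^{5/4}H^2L\sqrt K\,\rho^{-1/4}.$$
We also have $R_1=R_0^{2/3}(d^2H^3L^2/\rho)^{1/3}\le R_0+d^2H^3L^2/\rho$. These two estimates prove the first bound with $C=2C_0$.

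If $\epsilon\le1$, then $\rho\le1$, so $\epsilon\le3\sqrt{\rho\log(e/\delta)}$. Thus $\rho^{-1/4}\le\sqrt{3/\epsilon}\,\log^{1/4}(e/\delta)$, which proves the second bound. ∎

## 5 Conclusion

The guarantee of Ngo, Vietri and Wu can be reached without a tree mechanism or adaptive updates. Once each user's normalized influence is capped at about $\sqrt{d/K}$, private value iteration can recompute and release its normal equations on a fixed schedule. The additive form of the resulting privacy cost scales as $\epsilon^{-2}$. For linear bandits, $\epsilon^{-1}$ is attainable with adaptive updates (Zhou, 2026b), and we do not know whether a fixed schedule can match it.

## Appendix A: Switching Cost Analysis

Theorems 5 and 6 do not use this appendix. If rare policy changes are wanted for their own sake, the spectral rule of Zhou (2026a) can be applied to the public matrices.

Keep the planning steps and weights of Algorithm 1, and maintain an index $\ell$, initially $1$. After planning for batch $j$, set $\ell\leftarrow j$ if $\widetilde\Lambda_h^j\not\preceq8\widetilde\Lambda_h^\ell$ for some $h$. Then play the batch greedily for $Q^\ell$.

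**Corollary 10.** *This variant satisfies Theorems 5 and 6, with a larger constant $C$. On $\mathcal E_1$, it changes policy at most $dH\log_2(1+K/(d\lambda))$ times.*

*Proof.* The policy is still a function of the releases, so the proof of Theorem 5 is unchanged. Lemmas 4, 7, 8 and 9 do not depend on which policy is played. In the proof of Theorem 6, use $Q^\ell,V^\ell$ in place of $Q^j,V^j$. Since $\|\phi_h^k\|_{(\widetilde\Lambda_h^\ell)^{-1}}\le\sqrt8\,b_h^k$, the bound grows by a factor of at most $\sqrt8$.

By Lemma 7, $\Lambda_h^j\preceq2\Lambda_h^\ell$ implies $\widetilde\Lambda_h^j\preceq8\widetilde\Lambda_h^\ell$. So at a switch, $\Lambda_h^j\not\preceq2\Lambda_h^\ell$ for some $h$. The exact Gram matrices increase, so $\prod_h\det\Lambda_h^\ell$ at least doubles at each switch. This product starts at $\lambda^{dH}$, and by the AM–GM inequality it never exceeds $(\lambda+K/d)^{dH}$. ∎

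## Appendix B: Auxiliary Results

**Fact 11.** *Let $L>0$.*

(a) *(Hoeffding's lemma.) If $X$ has mean zero and lies in an interval of length $1$, then $\mathbb E\,e^{tX}\le e^{t^2/8}$ for all real $t$.*

(b) *(Azuma–Hoeffding inequality.) A sum of $n$ martingale differences, each at most $c$ in absolute value, exceeds $c\sqrt{2nL}$ with probability at most $e^{-L}$.*

(c) *(Davidson and Szarek, 2001, Theorem II.13.) An $n_1\times n_2$ matrix of independent standard Gaussians has operator norm greater than $\sqrt{n_1}+\sqrt{n_2}+\sqrt{2L}$ with probability at most $e^{-L}$.*
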